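# Tractable Subtyping Beyond Orthologic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthologic approximates Boolean subtyping in polynomial time. We ask whether it is the strongest equational theory that does so, and show that it is not. We construct an infinite, strictly increasing sequence of extensions of orthologic by Boolean laws. For each fixed extension, subtyping with type constructors and ground assumptions is decidable in polynomial time, and normalization reduces to orthologic normalization. Between any two consecutive extensions lies a theory with an NP-complete word problem, obtained by adding a single law. Each of our tractable extensions needs infinitely many laws, and the degree of our time bounds grows along the sequence.

## 1 Introduction

A type system with unions, intersections and negations has to decide which Boolean laws its subtyping relation will respect. Respecting all of them makes subtyping coNP-hard. Guilloud and Kunčak [10] propose to keep the laws of ortholattices. They show that subtyping is then decidable in polynomial time, even with assumptions and with covariant, contravariant and invariant constructors. They also give a polynomial-time normalization algorithm.

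This leaves a question about the choice of laws. *Does every further Boolean law destroy tractability, or can a type checker be complete for a stronger theory and still run in polynomial time?*

The familiar candidates suggest that orthologic is the limit: distributivity, modularity and orthomodularity all make entailment coNP-hard. Nor is it enough to run an extra sound heuristic. The accepted inequalities must remain closed under transitivity, congruence and substitution, and one new law has infinitely many instances that can build on each other.

We show that there is nevertheless room above orthologic. We construct varieties of ortholattices

$$\mathsf{OL}=\mathcal W_0\supsetneq\mathcal N_0\supsetneq\mathcal W_1\supsetneq\mathcal N_1\supsetneq\mathcal W_2\supsetneq\cdots,$$

all containing the Boolean algebras, along which entailment alternates between polynomial time and NP-completeness. To our knowledge, $\mathcal W_1,\mathcal W_2,\dots$ are the first nontrivial proper subvarieties of $\mathsf{OL}$ shown to have a polynomial-time word problem.

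**Contributions.**

1. We introduce *fragile laws*. They declare a type empty if it would be empty as soon as any one of its unions were exhaustive. We prove an embedding theorem showing that such laws need only be tested on the subterms of a query (Section 4).
2. For each fixed $k$, we decide entailment for $\mathcal W_k$, with constructors and ground assumptions, in polynomial time (Section 5).
3. We reduce normalization without assumptions for $\mathcal W_k$ to normalization for $\mathsf{OL}$, preserving canonicity and minimality (Section 6).
4. We prove that the chain is strict and that each $\mathcal N_k$, which adds one law to $\mathcal W_k$, has NP-complete word and entailment problems. We also show that $\mathcal W_k$ is not finitely based for $k\ge1$ (Section 7).

## 2 Additional Laws in Type Checkers

This section motivates the construction. We write $0$ and $1$ for the empty and the universal type.

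### 2.1 The Price of Case Analysis

The following elementary observation accounts for the usual candidates.

**Proposition 2.1.** *Let $\mathcal V$ be a nontrivial variety of ortholattices in which $x\wedge y=x\wedge\neg y=0$ and $(x\vee y)\wedge(x\vee\neg y)=x$ together imply $x=0$. Then entailment for $\mathcal V$ is coNP-hard.*

*Proof.* Given a CNF formula, assume $(\ell\vee y)\wedge(\ell\vee\neg y)\le\ell$ for all literals $\ell$ and variables $y$. For each clause, assume also that the intersection of its negated literals is $0$. A satisfying assignment is a nontrivial model of these assumptions.

Conversely, take a nontrivial model in $\mathcal V$ and a maximal set of literals whose intersection $x$ is nonzero. A variable $y$ not mentioned in this set would satisfy the three equations, forcing $x=0$. So the set is a total assignment, and it falsifies no clause. Hence the assumptions entail $1\le0$ exactly when the formula is unsatisfiable. ∎

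This covers orthomodular, and hence modular, ortholattices. There the equations give $(x\vee y)\wedge\neg y=0$, so $x\le y$ and $x=0$. It also covers the law

$$x\wedge(\neg x\vee y)\wedge(\neg x\vee\neg y)=0.$$

This last law shows where the cost comes from. Proving a type empty makes its negation an exhaustive union. That union enables another instance of the law, and repeating this carries out a full case analysis.

### 2.2 Fragile Types

We prevent this feedback by using only laws that have nothing left to prove once one of their unions is exhaustive. For example, let

$$h(x,y,z)=(x\wedge\neg y)\vee\Big(z\wedge\big((x\wedge\neg y)\vee(\neg z\wedge\neg y)\big)\Big)$$

and consider the law

$$h(x,y,z)\wedge h(y,x,z')=0. \tag{1}$$

Both unions in the first factor lie below $\neg y$. If either equals $1$, then $y=0$, and the second factor becomes $z'\wedge\neg z'\wedge\neg x=0$. The unions in the second factor are symmetric.

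Orthologic does not prove (1). Among the subspaces of $\mathbb R^3$, let $x,y,z,z'$ be the lines spanned by $e_1$, $e_2$, $e_1+e_3$, $e_2+e_3$. The two factors are then the planes $\langle e_1,e_3\rangle$ and $\langle e_2,e_3\rangle$, which meet in a line.

### 2.3 Why More Laws Can Be Cheaper

To apply one fixed law to a type with a large union, a checker must distribute the members of that union among the finitely many variables of the law. This can encode graph colouring. When *all* fragile laws are available, the checker can instead build a law to fit the query, and the search becomes a fixed-point computation.

## 3 Preliminaries on Ortholattices and Fragile Laws

An *ortholattice* is a bounded lattice with an order-reversing involution $\neg$ satisfying $x\wedge\neg x=0$. We write $a\perp b$ for $a\le\neg b$, and $\mathbf 2$ for the two-element ortholattice.

**Definition 3.1 (Entailment).** *Types* are built from variables, $0,1,\wedge,\vee,\neg$ and constructors. Each argument of a constructor is declared covariant, contravariant or invariant. A *model* over a variety $\mathcal V$ of ortholattices interprets, in some $L\in\mathcal V$, the variables as elements and the constructors as functions with the declared variances.

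For a finite set $A$ of inequalities between types, $A\vdash_{\mathcal V}S\le T$ means that every model of $A$ over $\mathcal V$ satisfies $S\le T$. The assumptions are thus ground: their variables are not instantiated. Deciding this relation is the *entailment problem*. The *word problem* is the case without assumptions or constructors.

We use three published results.

- **(R1)** [10] Entailment for the variety $\mathsf{OL}$ of all ortholattices is decidable in polynomial time.
- **(R2)** [17] In a free lattice, $a\wedge b\le c\vee d$ implies one of $a\le c\vee d$, $\ b\le c\vee d$, $\ a\wedge b\le c$, $\ a\wedge b\le d$. This clearly persists when bounds are adjoined.
- **(R3)** [15, Theorem 1.9 of the arXiv version] For each $c\ge4$, it is NP-hard to distinguish graphs with chromatic number $\chi(G)\le c$ from graphs with $\chi(G)\ge\binom{c}{\lfloor c/2\rfloor}$.

**Definition 3.2 (Patterns).** A *literal* is a variable $w$ or its *opposite* $\neg w$. A *pattern* is a term built from literals by binary $\wedge$ and $\vee$. Its *unions* are its subterms of the form $t\vee t'$.

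An arbitrary set $M$ of literals *satisfies* a pattern if the pattern is true when exactly the literals in $M$ are read as true. A pattern $s$ is *unsatisfiable* if every set satisfying it contains two opposite literals. Equivalently, $s=0$ holds in $\mathbf 2$.

For a set $\Sigma$ of patterns, $\mathsf{OL}[\Sigma]$ is the variety of ortholattices satisfying the identity $s=0$ for every $s\in\Sigma$.

**Definition 3.3 (Fragile Patterns).** A pattern $s$ is *fragile over* $\mathcal V$ if it has at least one union and, for every union $J$ of $s$, all members of $\mathcal V$ satisfy

$$J=1\ \Longrightarrow\ s=0.$$

Let $\Sigma_0=\emptyset$ and $\mathcal W_k=\mathsf{OL}[\Sigma_k]$, and let $\Sigma_{k+1}$ be the set of patterns fragile over $\mathcal W_k$. A set $\Sigma$ is *admissible of level $k$* if $\Sigma_k\subseteq\Sigma\subseteq\Sigma_{k+1}$.

**Lemma 3.4.** *For every $k$, $\Sigma_k\subseteq\Sigma_{k+1}$, and all patterns in $\Sigma_k$ are unsatisfiable.*

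*Proof.* Both claims are trivial for $k=0$. If $\Sigma_k\subseteq\Sigma_{k+1}$, then $\mathcal W_{k+1}\subseteq\mathcal W_k$, so $\Sigma_{k+1}\subseteq\Sigma_{k+2}$. Suppose $\mathbf 2\in\mathcal W_k$ and some $s\in\Sigma_{k+1}$ takes the value $1$ in $\mathbf 2$. An outermost union of $s$ then takes the value $1$ too, contradicting fragility. ∎

In particular, $\mathsf{OL}[\Sigma]$ contains all Boolean algebras when $\Sigma$ is admissible.

## 4 Entailment Problem for Fragile Laws

We first characterize the finite configurations that can occur in a model of fragile laws.

**Definition 4.1 (Partial Ortholattices).** A *partial ortholattice* is a finite bounded poset $P$ with

- an order-reversing involution $\neg$ such that $e\le\neg e$ only for $e=0$, and
- a set $D$ of *recorded joins*, which are triples $(a,b,c)$ with $c$ the least upper bound of $a$ and $b$.

A set is *closed* under $(a,b,c)$ if it contains $c$ whenever it contains $a$ and $b$. An *ideal* is a nonempty down-set closed under $D$. Every principal down-set ${\downarrow}e$ is an ideal. An *embedding* is an order embedding that preserves $0,1,\neg$ and the recorded joins.

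**Definition 4.2 (Matchings).** A *matching* $\theta$ in $P$ assigns an ideal to each literal, such that $e\perp f$ whenever $e\in\theta(w)$ and $f\in\theta(\neg w)$. For $E\subseteq D$, extend it to patterns as follows:

- $\theta_E(\ell)=\theta(\ell)$ and $\theta_E(t\wedge t')=\theta_E(t)\cap\theta_E(t')$;
- $\theta_E(t\vee t')$ is the least down-set that contains $\theta_E(t)\cup\theta_E(t')$ and is closed under $E$.

We write $\theta$ for $\theta_D$. An element $e$ is *matched* by $s$ if $e\in\theta(s)$ for some matching $\theta$. We call $P$ *$\Sigma$-clean* if no nonzero element is matched by a pattern in $\Sigma$.

**Theorem 4.3 (Embedding).** *If $\Sigma$ is admissible, every $\Sigma$-clean partial ortholattice embeds into a member of $\mathsf{OL}[\Sigma]$.*

We begin by relating matchings to valuations.

**Lemma 4.4 (Evaluation).** *Let $\theta$ be a matching in $P$, and let $\beta:P\to L$ be a monotone map into an ortholattice with $\beta(c)\le\beta(a)\vee\beta(b)$ for all $(a,b,c)\in E$.*

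1. *Suppose a valuation $\nu$ in $L$ satisfies $\beta(e)\le\nu(\ell)$ for all literals $\ell$ and all $e\in\theta(\ell)$. Then $\beta(e)\le\nu(t)$ for all patterns $t$ and all $e\in\theta_E(t)$.*
2. *If $\beta$ preserves $\perp$, such a valuation exists.*
3. *If $\beta$ preserves $\perp$, $E=D$ and $L\in\mathsf{OL}[\Sigma]$, then $\beta$ sends every element matched by a pattern in $\Sigma$ to $0$.*

*Proof.* Part 1 follows by induction on $t$, because each set $\{e:\beta(e)\le l\}$ is a down-set closed under $E$. For part 2, take $\nu(w)=\bigvee\beta(\theta(w))$. Part 3 combines the two. ∎

We prove the next two lemmas together with Theorem 4.3, first for $\Sigma=\emptyset$ and then by induction on the level. When $\Sigma$ is nonempty of level $k$, all three statements are therefore available for $\Sigma_k$. The next lemma is the step that uses fragility.

**Lemma 4.5 (Exhaustive Joins).** *Let $\Sigma$ be admissible and $P$ be $\Sigma$-clean. If $1$ is the least upper bound of $a,b\in P$, then recording $(a,b,1)$ leaves $P$ $\Sigma$-clean.*

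*Proof.* This is trivial for $\Sigma=\emptyset$. Otherwise let $\Sigma$ have level $k$, and let $P'$ be the result of recording the triple. By induction, $P'$ is $\Sigma_k$-clean and has an embedding $\beta$ into some $L\in\mathcal W_k$. Take $s\in\Sigma$ and a matching $\theta$ in $P'$, and let $\nu$ be given by Lemma 4.4(2).

Suppose $1\in\theta(J)$ for some union $J$ of $s$. Then $\nu(J)=1$. Since $s$ is fragile over $\mathcal W_k$, we get $\nu(s)=0$, and hence $\theta(s)=\{0\}$.

Otherwise the new triple is never used in computing $\theta(s)$. As $\theta$ is also a matching in $P$, we again have $\theta(s)=\{0\}$. ∎

**Lemma 4.6 (Arbitrary Joins).** *Let $\Sigma$ be admissible, $P$ be $\Sigma$-clean, and $a,b\in P$. Then $P$ extends to a $\Sigma$-clean partial ortholattice that keeps the recorded joins of $P$ and records a join of $a$ and $b$.*

*Proof.* An upper bound $f$ of $e$ and $\neg e$ satisfies $\neg f\le f$, so $f=1$. By Lemma 4.5, we may therefore assume that all triples $(e,\neg e,1)$ are recorded.

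Let $I$ be the ideal generated by $a$ and $b$, and let $U$ be the set of their common upper bounds. Each member of $U$ bounds $I$, since principal down-sets are ideals. If $I$ has a greatest element $c$, then $c$ is the least upper bound of $a$ and $b$. Recording $(a,b,c)$ then changes no ideal, and we are done.

Suppose $I$ has no greatest element. Then $a\ne0$ and $I\cap U=\emptyset$. The set $I$ contains no pair $e,\neg e$, since $1\notin I$. Neither does $U$, since $a\neq0$. Adjoin two incomparable elements $n$ and $\neg n$, and set, for $e\in P$,

$$e<n\iff\neg n<\neg e\iff e\in I,\qquad\quad n<e\iff\neg e<\neg n\iff e\in U.$$

No element of $P$ lies between the two new elements. By the properties of $I$ and $U$ just listed, the result is a bounded poset with an order-reversing involution, in which $e\le\neg e$ only for $e=0$.

The elements of $P$ below $n$ form the ideal $I$, and those below $\neg n$ form the ideal ${\downarrow}\neg a\cap{\downarrow}\neg b$. Hence the old recorded joins remain least upper bounds. Also $a\not\le\neg n$, so $n$ is the least upper bound of $a$ and $b$. Record $(a,b,n)$ and call the result $P^*$.

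*Intersection with $P$ preserves joins of ideals.* Let $I_1,I_2$ be ideals of $P^*$, and let $Y$ be the ideal of $P$ generated by $(I_1\cup I_2)\cap P$. Put
$$Y^*=\{e\in P^*:{\downarrow}e\cap P\subseteq Y\}.$$
This is a down-set containing $I_1\cup I_2$, and $Y^*\cap P=Y$. It is closed under the old triples. It is closed under $(a,b,n)$ because $a,b\in Y$ implies $I\subseteq Y$. So the ideal generated by $I_1\cup I_2$ meets $P$ exactly in $Y$.

Every matching in $P^*$ thus restricts to a matching in $P$, with value $\theta(s)\cap P$ at each pattern $s$. Consequently no nonzero element of $P$ is matched in $P^*$ by a pattern in $\Sigma$. Neither is $n$, because $0\ne a<n$.

If $\neg n$ is not matched either, then $P^*$ is the required extension. If it is matched, then so is every element of $P$ below it, and these elements must all be $0$. This means $U=\{1\}$. In that case we discard $P^*$ and record $(a,b,1)$ in $P$, using Lemma 4.5. ∎

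*Proof of Theorem 4.3.* By Lemma 4.6, there is a chain $P=P_0\subseteq P_1\subseteq\cdots$ of $\Sigma$-clean partial ortholattices in which $P_{i+1}$ records a join for every pair from $P_i$. Its union $L$ has all binary joins, and has meets by De Morgan duality. Since $e\wedge\neg e$ lies below its own negation, it equals $0$. So $L$ is an ortholattice.

Let $s\in\Sigma$ and let $\nu$ be a valuation in $L$. Choose $P_i$ containing the values of all subterms of $s$ and recording the joins used to compute them. For the literals on variables of $s$, put $\theta(\ell)={\downarrow}\nu(\ell)$. By induction, $\nu(t)\in\theta(t)$ for each subterm $t$ of $s$. As $P_i$ is $\Sigma$-clean, $\nu(s)=0$. ∎

### 4.1 Models from Lattices with Orthogonality

We will twice need a model built from a lattice that has an orthogonality relation but no complements.

**Definition 4.7.** A *lattice with orthogonality* is a bounded lattice $H$ with a symmetric relation $\perp$ such that each set $\{b:a\perp b\}$ is a nonempty lattice ideal. A pattern $s$ *bounds* $q\in H$ if $q\le\kappa(s)$ for some map $\kappa$ from literals to $H$ with $\kappa(w)\perp\kappa(\neg w)$ for all $w$. Here $\kappa$ is extended to patterns by the lattice operations.

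**Proposition 4.8 (Realization).** *Let $\Sigma$ be admissible and $Q\subseteq H$ be finite. Suppose no member of $Q$ is orthogonal to itself or bounded by a pattern in $\Sigma$. Then there are $L\in\mathsf{OL}[\Sigma]$ and $\iota:Q\to L\setminus\{0\}$ preserving order, orthogonality and all joins $a\vee b=c$ with $a,b,c\in Q$. If $1_H\in Q$, then $\iota(1_H)=1$.*

*Proof.* Let $Q^\circ=Q\setminus\{1_H\}$. Let $P$ consist of $Q^\circ$, a disjoint order-dual copy $\neg Q^\circ$, and new bounds $0,1$. Between the two copies, put $q\le\neg q'$ if $q\perp q'$, and add no other relations. Record the joins $a\vee b=c$ of $H$ with $a,b,c\in Q^\circ$. Definition 4.7 and the absence of self-orthogonal elements make $P$ a partial ortholattice. We check that it is $\Sigma$-clean.

Let $e\in\neg Q^\circ\cup\{1\}$. The indicator function of $\{f:e\le f\}$ is a map $P\to\mathbf 2$ that preserves order and orthogonality. It vanishes on $Q^\circ$, so it preserves the recorded joins. By Lemmas 3.4 and 4.4(3), $e$ is not matched.

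For the elements of $Q^\circ$, take a matching $\theta$ and put $\kappa(\ell)=\bigvee(\theta(\ell)\cap Q^\circ)$ in $H$. Then $\kappa(w)\perp\kappa(\neg w)$. By induction on $t$, every $q\in\theta(t)\cap Q^\circ$ satisfies $q\le\kappa(t)$. The step for unions holds because
$$\theta(t)\cup\theta(t')\cup\{q\in Q^\circ:q\le\kappa(t\vee t')\}$$
is an ideal of $P$. So a matched element of $Q^\circ$ would be bounded, which is excluded.

Now suppose $a,b\in Q^\circ$ and $a\vee b=1_H$. They have no common upper bound in $Q^\circ$. A common upper bound $\neg q$ would give $q\perp1_H$, and hence $q\perp q$. So their least upper bound in $P$ is $1$. Record all such joins by Lemma 4.5, apply Theorem 4.3, and set $\iota(1_H)=1$. ∎

## 5 Subtyping Algorithm

**Theorem 5.1.** *For each fixed $k$, entailment for $\mathcal W_k$ is decidable in polynomial time. For each fixed finite $\Delta\subseteq\Sigma_{k+1}$, entailment for $\mathsf{OL}[\Sigma_k\cup\Delta]$ is in NP.*

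Given $A,S,T$, let $R$ consist of their subterms, the constants $0$ and $1$, and the negations of all of these. For a set $B$ of assumptions, preorder $R$ by $B\vdash_{\mathsf{OL}}U\le U'$, and let $P_B$ be the quotient poset. Record the join $([U],[U'],[U\vee U'])$ for every subterm $U\vee U'$. Record $([\neg U],[\neg U'],[\neg(U\wedge U')])$ for every subterm $U\wedge U'$. Then $P_B$ is a partial ortholattice, computable in polynomial time by (R1).

> **Algorithm 1** (entailment for $\mathsf{OL}[\Sigma]$)
> 1. Set $B:=A$.
> 2. While some nonzero $[U]\in P_B$ is matched by a pattern in $\Sigma$, add $U\le0$ to $B$.
> 3. Accept if and only if $[S]\le[T]$ in $P_B$.

**Lemma 5.2.** *For admissible $\Sigma$, every run of Algorithm 1 stops after at most $|R|$ iterations, and accepts exactly when $A\vdash_{\mathsf{OL}[\Sigma]}S\le T$.*

*Proof.* Each iteration makes another member of $R$ equivalent to $0$. By Lemma 4.4(3), the added inequality holds in all models of $B$ over $\mathsf{OL}[\Sigma]$. So the algorithm stops, and acceptance is sound.

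Suppose it rejects. By Theorem 4.3, embed the final $P_B$ into some $L\in\mathsf{OL}[\Sigma]$. Interpret each variable by its class, and each constructor $F$ by
$$F(\vec l\,)=\bigvee\{[F(\vec U)]:F(\vec U)\in R,\ [\vec U]\sqsubseteq\vec l\,\}.$$
Here $\sqsubseteq$ means $\le$ in covariant positions, $\ge$ in contravariant positions and $=$ in invariant positions. This function has the declared variances. Orthologic entailment respects variance, so its value at $[\vec U]$ is $[F(\vec U)]$ whenever $F(\vec U)\in R$.

By induction, every $U\in R$ evaluates to $[U]$. We obtain a model of $A$ in which $S\not\le T$. ∎

### 5.1 Matching All Fragile Patterns at Once

It remains to implement the test in step 2 for the infinite set $\Sigma_{k+1}$. Fix a partial ortholattice $P$ and a nonzero $p\in P$. We may assume $(p,p,p)\in D$, since this triple changes no ideal.

Choose one variable for each pair $\{e,\neg e\}$ in $P$, and call its two literals $z_e$ and $z_{\neg e}$. Take further variables $x_e,y_e$ for $e\in P$. For $E\subseteq D$, let $\Lambda_E(x)$ consist of the assumptions

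$$x_e\le z_e\quad(e\in P),\qquad x_e\le x_f\quad(e\le f),\qquad x_c\le x_a\vee x_b\quad((a,b,c)\in E).$$

Define $\Lambda_E(y)$ in the same way, with the same literals $z_e$. For $E,E'\subseteq D$, let $\Gamma(E,E')$ be the set of $(a,b,c)\in D$ such that

$$\Lambda_E(x),\ \ \Lambda_{E'}(y),\ \ 1\le y_a\vee y_b\ \ \vdash_{\mathcal W_k}\ \ x_p\le0. \tag{2}$$

Informally, $E$ lists the joins that a whole pattern may use, and $E'$ lists those available inside one of its unions. Condition (2) says that making this union exhaustive empties the pattern.

The operator $\Gamma$ is monotone in both arguments. Let $\Gamma^*(E)$ be the least fixed point of $E'\mapsto\Gamma(E,E')$, and let $E_p$ be the greatest fixed point of $\Gamma^*$. Nested iteration computes $E_p$ with $O(|D|^3)$ queries of the form (2).

**Proposition 5.3.** *The element $p$ is matched by a pattern in $\Sigma_{k+1}$ if and only if $(p,p,p)\in E_p$.*

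The assumptions $\Lambda_E$ may be cyclic, whereas patterns are finite, so we first show how to unfold them. Consider tuples $\tau=(\tau_e)_{e\in P}$ of patterns, and define

$$\tau^0_e=\bigwedge_{f\ge e}z_f,\qquad(\Phi_E\tau)_e=\tau_e\wedge\bigwedge_{(a,b,c)\in E,\ e\le c}(\tau_a\vee\tau_b),$$

where an empty intersection is omitted. Under any valuation, $\Phi_E$ is monotone and $\Phi_E\tau\le\tau$ componentwise. Every tuple obtained from $\tau^0$ by these operators satisfies $\tau_e\le\tau_f$ for $e\le f$.

**Lemma 5.4 (Unfolding).** *If $(a,b,c)\in\Gamma(E,E')$, then for all sufficiently large $N$, the variety $\mathcal W_k$ satisfies*

$$(\Phi_{E'}^N\tau^0)_a\vee(\Phi_{E'}^N\tau^0)_b=1\ \Longrightarrow\ (\Phi_E^N\tau^0)_p=0.$$

*Proof.* A counterexample for $N$ is also one for every smaller number. So if the lemma fails, first-order compactness gives a single valuation $\nu$ in some $L\in\mathcal W_k$ that is a counterexample for all $N$. Let $\phi^N$ and $\psi^N$ be the values of $\Phi_E^N\tau^0$ and $\Phi_{E'}^N\tau^0$ under $\nu$.

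Let $H$ be the lattice of filters of $L$ under reverse inclusion. Its join is intersection, its top is $\{1\}$, and its bottom is $L$. Put $X\perp Y$ if some $l\in X$ has $\neg l\in Y$. If $l$ witnesses $X\perp Y$ and $l'$ witnesses $X\perp Y'$, then $l\wedge l'$ witnesses $X\perp Y\cap Y'$. Hence $H$ is a lattice with orthogonality.

A proper filter is not orthogonal to itself. Nor is it bounded by any $s\in\Sigma_k$. Indeed, given $\kappa$, choose $\mu(w)\in\kappa(w)$ with $\neg\mu(w)\in\kappa(\neg w)$. By induction, $\mu(t)\in\kappa(t)$ for all patterns $t$. So $0=\mu(s)\in\kappa(s)$, and $\kappa(s)$ is the improper filter.

Let $X_e$ and $Y_e$ be the filters generated by the decreasing sequences $(\phi^N_e)_N$ and $(\psi^N_e)_N$. Let $Z_e$ be the principal filter of $\nu(z_e)$. The following hold in $H$:

- $X_e\le Z_e$ and $Z_e\perp Z_{\neg e}$, and $X_e\le X_f$ whenever $e\le f$.
- $X_{c'}\le X_{a'}\vee X_{b'}$ for $(a',b',c')\in E$, because $\phi^{N+1}_{c'}\le\phi^N_{a'}\vee\phi^N_{b'}$.
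- The same statements hold for $Y$, with $E'$ in place of $E$.
- $Y_a\vee Y_b=\{1\}$ and $X_p$ is proper, by the choice of $\nu$.

Apply Proposition 4.8, with $\Sigma=\Sigma_k$, to the proper filters among the $X_e,Y_e,Z_e$ and their pairwise joins. Extend $\iota$ by sending the improper filter to $0$.

Interpret $x_e$ by $\iota(X_e)$ and $y_e$ by $\iota(Y_e)$. When $z_e$ is a positive literal, interpret it by $\iota(Z_e)$. Its opposite then has value at least $\iota(Z_{\neg e})$. This is a model over $\mathcal W_k$ of the assumptions in (2) with $x_p\ne0$, a contradiction. ∎

*Proof of Proposition 5.3.* **If.** Let $E=E_p$, so that $E=\Gamma^*(E)$. Write the iteration for this least fixed point as
$$\emptyset=E_0\subseteq E_1\subseteq\dots\subseteq E_m=E,\qquad E_{i+1}=\Gamma(E,E_i).$$
Choose $N\ge1$ large enough for Lemma 5.4 at every stage and for every triple. Put
$$s=(\Phi_{E_m}^N\cdots\Phi_{E_1}^N\tau^0)_p.$$
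Since $(p,p,p)\in E$, the pattern $s$ has a union.

Every union of $s$ has the form $\tau_a\vee\tau_b$, introduced by applying some $\Phi_{E_{i+1}}$ to a tuple $\tau$, with $(a,b,c)\in\Gamma(E,E_i)$. At that point $\tau\le\Phi_{E_i}^N\tau^0$. We also have $s\le(\Phi_E^N\tau^0)_p$. By Lemma 5.4, $\tau_a\vee\tau_b=1$ implies $s=0$ in $\mathcal W_k$. Hence $s\in\Sigma_{k+1}$.

Finally, take the matching $\theta(z_e)={\downarrow}e$. The property that $e\in\theta(\tau_e)$ for all $e$ holds for $\tau^0$ and is preserved by each $\Phi_{E_i}$. So $p\in\theta(s)$.

**Only if.** Let $s\in\Sigma_{k+1}$ and $p\in\theta(s)$. Put
$$E=\{(a,b,c)\in D: a,b\in\theta(J)\text{ for some union }J\text{ of }s\},\qquad E'=\Gamma^*(E).$$
Then $\theta_E$ and $\theta$ agree on the subterms of $s$. An outermost union of $s$ shows that $(p,p,p)\in E$.

We claim that if $(a,b,c)\in D$ and $a,b\in\theta_{E'}(J)$ for a union $J$ of $s$, then $(a,b,c)\in E'$. Consider a model over $\mathcal W_k$ of the assumptions in (2). In its ortholattice, define a valuation of the variables of $s$ by
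$$\nu(w)=\bigvee_{e\in\theta(w)}(x_e\vee y_e).$$
If $e\perp f$, then $x_e,y_e\le z_{\neg f}$ and $x_f,y_f\le z_f$. Therefore $x_e,y_e\le\nu(\ell)$ for every literal $\ell$ and every $e\in\theta(\ell)$.

Apply Lemma 4.4(1) to the maps $e\mapsto y_e$ and $e\mapsto x_e$. This gives
$$1=y_a\vee y_b\le\nu(J),\qquad x_p\le\nu(s).$$
By fragility, $\nu(s)=0$, so $x_p=0$. Thus $(a,b,c)\in\Gamma(E,E')=E'$, which proves the claim.

By the claim, each $\theta_{E'}(J)$ is closed under all of $D$. By induction, $\theta_{E'}$ and $\theta$ agree on the subterms of $s$. The claim now says that $E\subseteq E'=\Gamma^*(E)$. Hence $E\subseteq E_p$, and $(p,p,p)\in E_p$. ∎

The pattern $s$ in the first half of this proof may be very large, but the algorithm never constructs it.

*Proof of Theorem 5.1.* We use induction on $k$, starting from (R1). By Proposition 5.3, the test for $\Sigma_{k+1}$ in Algorithm 1 takes polynomially many entailment queries for $\mathcal W_k$, each of polynomial size. Lemma 5.2 then gives a polynomial-time algorithm for $\mathcal W_{k+1}$.

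For $\Sigma_k\cup\Delta$, guess a sequence of iterations after which $[S]\le[T]$. Verify each iteration either by the polynomial-time test for $\Sigma_k$ or by guessing and evaluating a matching for a pattern in $\Delta$. ∎

## 6 Normal Form Algorithm

In this section there are no assumptions. A *normal form function* for $\mathcal V$ sends each type to an equivalent type of least size, and sends equivalent types to the same result. We allow any measure of size that does not increase when a subterm is replaced by $0$ or $1$.

**Theorem 6.1.** *For each fixed $k$, there is a polynomial-time map $r$ on types such that $r(S)$ is no larger than $S$, is equivalent to $S$ over $\mathcal W_k$, and satisfies*

$$\vdash_{\mathcal W_k}S\le T\quad\Longleftrightarrow\quad\vdash_{\mathsf{OL}}r(S)\le r(T).$$

*If $\mathit{nf}$ is a normal form function for $\mathsf{OL}$, then $\mathit{nf}\circ r$ is one for $\mathcal W_k$.*

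*Proof.* Let $r$ replace each maximal subterm that is equivalent over $\mathcal W_k$ to $0$ or $1$ by that constant. By Theorem 5.1, this takes polynomial time. In the result, the only subterms equivalent to constants are the constants themselves.

Run Algorithm 1 on $r(S)\le r(T)$ with $A=\emptyset$ and $\Sigma=\Sigma_k$. A matched $U\in R$ is equivalent to $0$ over $\mathcal W_k$, so it is the term $0$ or $\neg1$. The loop is therefore never entered, and Lemma 5.2 gives the stated equivalence.

If $S$ and $T$ are equivalent over $\mathcal W_k$, it follows that $\mathit{nf}(r(S))=\mathit{nf}(r(T))$. This type is no larger than $r(T)$, and hence no larger than $T$. ∎

The normalization algorithm of [10] can thus be reused after one preprocessing pass.

## 7 Hardness of Single Laws

**Theorem 7.1.** *For every $k$, there is $s_k\in\Sigma_{k+1}$ such that $\mathcal N_k=\mathsf{OL}[\Sigma_k\cup\{s_k\}]$ has NP-complete word and entailment problems, and $\mathcal W_k\supsetneq\mathcal N_k\supsetneq\mathcal W_{k+1}$. Moreover, no finite set of identities defines $\mathcal W_{k+1}$ within $\mathcal W_k$.*

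We encode a nonempty finite simple graph $G$ by patterns. Write $u\not\sim v$ when $u$ and $v$ are not adjacent, including when $u=v$.

**Definition 7.2.** We define patterns $\sigma_k(G)$, each built by $\wedge$ and $\vee$ from designated subterm occurrences called *blocks*. Some blocks are *main*. Let

$$\sigma_0(G)=\bigvee_v\Big(z_v\wedge\bigwedge_{u\not\sim v}\neg z_u\Big).$$

Its blocks are the terms $z_v$ and $\bigwedge_{u\not\sim v}\neg z_u$, and all of them are main.

For a pattern $t$ with blocks, let $t\langle x,y\rangle$ be obtained by replacing each block $\lambda$ with
$$(x\wedge\neg y)\vee(\lambda\wedge\neg y).$$
The two sides of this union are the new blocks. The first is never main, and the second is main exactly when $\lambda$ was.

Given $t=\sigma_k(G)$, take a copy $t'$ on fresh variables and two further fresh *auxiliary* variables $x,y$. Put

$$\sigma_{k+1}(G)=t\langle x,y\rangle\wedge t'\langle y,x\rangle.$$

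The following facts are immediate by induction.

- Every block is an intersection of literals on distinct variables.
- A main block consists of one or more $z$-literals, all of the same sign, and of negated auxiliary variables.
- Replacing all main blocks by $1$ makes the pattern equal to $1$.

Unwinding the definition gives

$$\sigma_k(G)=\bigwedge_{\alpha=1}^{2^k}\ \bigvee_v\Big(C_\alpha[z_{\alpha,v}]\wedge C_\alpha\Big[\bigwedge_{u\not\sim v}\neg z_{\alpha,u}\Big]\Big). \tag{3}$$

Here the $C_\alpha$ are monotone contexts over the auxiliary variables, independent of $G$. For the complete graph $K_c$, the pattern $\sigma_k(K_c)$ has $2^k(c+2)-2$ variables.

**Lemma 7.3.** *The identity $\sigma_k(G)=0$ holds in $\mathcal W_k$, and $\sigma_{k+1}(G)\in\Sigma_{k+1}$. If $\chi(G)\le c$, every ortholattice satisfying $\sigma_k(K_c)=0$ also satisfies $\sigma_k(G)=0$.*

*Proof.* Since $v\not\sim v$, the identity $\sigma_0(G)=0$ holds in $\mathsf{OL}$. Suppose $\sigma_k(G)=0$ holds in $\mathcal W_k$. Every union in $t\langle x,y\rangle$ lies below $\neg y$. If one of them equals $1$, then $y=0$, so $t'\langle y,x\rangle\le t'=0$ in $\mathcal W_k$. The other factor is symmetric. Hence $\sigma_{k+1}(G)$ is fragile over $\mathcal W_k$, and it vanishes in $\mathcal W_{k+1}$.

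Now fix a $c$-colouring of $G$ and a valuation for $\sigma_k(G)$. Evaluate $\sigma_k(K_c)$ with the same auxiliary values, taking $z_{\alpha,i}$ to be the join of the $z_{\alpha,v}$ over the vertices of colour $i$. If $v$ has colour $i$, then
$$z_{\alpha,v}\le z_{\alpha,i}\qquad\text{and}\qquad\bigwedge_{u\not\sim v}\neg z_{\alpha,u}\le\neg z_{\alpha,i}.$$
By (3), $\sigma_k(G)\le\sigma_k(K_c)=0$. ∎

To show that these patterns do not vanish at lower levels, we need models with prescribed exhaustive unions. For a nontrivial ortholattice $L$, let $L^\oplus$ be the ortholattice obtained by adjoining elements $g$ and $\neg g$, each comparable only with itself, $0$ and $1$.

**Lemma 7.4.** *If $L\in\mathcal W_k$ is nontrivial, then $L^\oplus\in\mathcal W_k$.*

*Proof.* The case $k=0$ is clear. Let $L\in\mathcal W_{k+1}$, so that $L^\oplus\in\mathcal W_k$ by induction. Suppose $\nu(s)\ne0$ for some $s\in\Sigma_{k+1}$ and some valuation $\nu$ in $L^\oplus$. By fragility, no union of $s$ has value $1$.

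Suppose $\nu(s)=g$. A join other than $1$ lies above $g$ only if one of its arguments does. So $\{\ell:g\le\nu(\ell)\}$ satisfies $s$. This set has no opposite literals, contradicting Lemma 3.4. The case $\nu(s)=\neg g$ is the same.

Hence $\nu(s)\in L$. Let $\pi:L^\oplus\to L$ fix $L$ and send $g,\neg g$ to $0$. It is monotone and preserves all joins other than those equal to $1$. Put $\nu'(w)=\pi(\nu(w))$. Then $\pi(\nu(t))\le\nu'(t)$ for literals $t$, and by induction for all subterms $t$ of $s$. Thus $\nu(s)\le\nu'(s)=0$, a contradiction. ∎

**Lemma 7.5.** *Let $G$ have an edge. Let $\Sigma$ be admissible of level $k$, and suppose that every pattern in $\Sigma\setminus\Sigma_k$ has fewer than $\chi(G)$ variables. Then $\sigma_{k+1}(G)=0$ fails in $\mathsf{OL}[\Sigma]$.*

*Proof.* We use induction on $k$. Write $\sigma=\sigma_{k+1}(G)=B_1\wedge B_2$, where $B_1=t\langle x,y\rangle$ and $B_2=t'\langle y,x\rangle$.

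Let $H$ be the free bounded lattice generated by the literals on the variables of $\sigma$, with opposite literals treated as independent generators. Let $\partial$ be the order-reversing involution of $H$ that exchanges opposite literals. Setting $a\perp b$ when $a\le b^\partial$ makes $H$ a lattice with orthogonality. Let $Q\subseteq H$ be the set of subterms of $\sigma$. We verify the hypotheses of Proposition 4.8.

Each set $M$ of literals determines a homomorphism $\eta_M:H\to\mathbf 2$ sending exactly the literals in $M$ to $1$. We use two facts.

**(a)** Suppose no literal of $M$ has its opposite in $M'$. If $\eta_M(a)=\eta_{M'}(b)=1$, then $a\not\perp b$. Indeed, induction on $b$ shows that $\eta_{M'}(b)=1$ implies $\eta_M(b^\partial)=0$.

**(b)** If $\eta_M(q)=1$ and $q\le\kappa(s)$ with $s\in\Sigma$, then some variable $w$ of $s$ has $\eta_M(\kappa(w))=\eta_M(\kappa(\neg w))=1$. This holds because $s$ is unsatisfiable.

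*Proper subterms.* Each proper subterm of $\sigma$ is satisfied by a set $M$ without opposite literals. This is clear for subterms of blocks. All other proper subterms are satisfied by $\{x,\neg y\}$ or by $\{y,\neg x\}$. By (a) and (b) with $M'=M$, no proper subterm is self-orthogonal or bounded by a pattern in $\Sigma$.

*The element $\sigma$ is not self-orthogonal.* For a vertex $v$, let $M_v$ consist of all negated auxiliary variables, all $z_{\alpha,v}$, and all $\neg z_{\alpha,u}$ with $u\not\sim v$. By (3), $M_v$ satisfies $\sigma$. If $u$ and $v$ are adjacent, no literal of $M_u$ has its opposite in $M_v$. As $G$ has an edge, (a) gives $\sigma\not\perp\sigma$.

*No $s\in\Sigma\setminus\Sigma_k$ bounds $\sigma$.* Suppose $\sigma\le\kappa(s)$. Colour each vertex $v$ by a variable of $s$ supplied by (b) for $M_v$. If adjacent vertices received the same colour $w$, then (a) would contradict $\kappa(w)\perp\kappa(\neg w)$. So $s$ has at least $\chi(G)$ variables, contrary to the hypothesis.

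*No $s\in\Sigma_k$ bounds $\sigma$.* This is vacuous for $k=0$. Let $k\ge1$ and suppose $\sigma\le\kappa(s)$.

We first show that some union $J$ of $s$ has $B_1\le\kappa(J)$ or $B_2\le\kappa(J)$. If not, then by (R2), whenever $\sigma$ lies below the value of a union of $s$, it lies below the value of one of its two sides. So $\{\ell:\sigma\le\kappa(\ell)\}$ satisfies $s$ and must contain opposite literals. This gives $\sigma\perp\sigma$, which we have excluded. By symmetry, assume $B_1\le\kappa(J)$.

By the induction hypothesis for $\Sigma_{k-1}$, there are $L\in\mathcal W_{k-1}$ and a valuation $\mu$ in $L$ with $\mu(t')\ne0$. By Lemma 7.4, $L'=(L\times\mathbf 2)^\oplus$ belongs to $\mathcal W_{k-1}$. Define a valuation in $L'$ as follows:

- send $x$ to $(0,1)$ and $y$ to $0$;
- send each variable $w$ of $t'$ to $(\mu(w),0)$;
- send the auxiliary variables of $t$ to $0$, and its $z$-variables to $g$.

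Each main block of $t$ has value $g$ or $\neg g$. Its replacement in $B_1$ is its join with $(0,1)$, which is $1$. So $B_1$ has value $1$. The replacement of a block $\lambda$ of $t'$ has value $(\mu(\lambda),0)$. So $B_2$ has value $(\mu(t'),0)\ne0$.

This valuation induces a lattice homomorphism $\eta:H\to L'$ with $\eta(a^\partial)=\neg\eta(a)$, which therefore preserves orthogonality. Put $\nu(w)=\eta(\kappa(w))$ for the variables of $s$. Then $\eta(\kappa(q))\le\nu(q)$ for literals $q$, and hence for all subterms $q$ of $s$. Thus
$$\nu(J)\ge\eta(B_1)=1\qquad\text{and}\qquad\nu(s)\ge\eta(\sigma)\ne0.$$
This contradicts the fragility of $s$ over $\mathcal W_{k-1}$.

*Conclusion.* Proposition 4.8 gives a map $\iota$ from $Q$ into a member of $\mathsf{OL}[\Sigma]$. Give each variable $w$ the value $\iota(w)$ if $w\in Q$, and $0$ otherwise. By induction, each subterm $q$ of $\sigma$ has value at least $\iota(q)$. In particular, the value of $\sigma$ is nonzero. ∎

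*Proof of Theorem 7.1.* Choose $c\ge4$ such that $d=\binom{c}{\lfloor c/2\rfloor}$ is at least $2^{k+1}(c+2)$. Let $s_k=\sigma_{k+1}(K_c)$. This pattern belongs to $\Sigma_{k+1}$ and has fewer than $d$ variables.

The identity $\sigma_{k+1}(G)=0$ holds in $\mathcal N_k$ if $\chi(G)\le c$, by Lemma 7.3. It fails if $\chi(G)\ge d$, by Lemma 7.5. For fixed $k$, it is computable from $G$ in polynomial time. So the word problem is NP-hard by (R3), and entailment is in NP by Theorem 5.1.

Lemma 7.5 with $\Sigma=\Sigma_k$ shows that $s_k=0$ fails in $\mathcal W_k$. The identity $\sigma_{k+1}(K_d)=0$ holds in $\mathcal W_{k+1}$ and fails in $\mathcal N_k$. Both inclusions are therefore strict.

Finally, suppose finitely many identities defined $\mathcal W_{k+1}$ within $\mathcal W_k$. By compactness, finitely many patterns from $\Sigma_{k+1}$ would do so too. This contradicts Lemmas 7.3 and 7.5 for a sufficiently large complete graph. ∎

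For $k=0$ we can take $c=6$. So adding one identity in fourteen variables to orthologic makes its word problem NP-complete, and adding the remaining laws of $\mathcal W_1$ brings it back to polynomial time.

## 8 Related Work

The closest work is that of Guilloud and Kunčak on orthologic with assumptions [9] and with constructors [10], together with the normalization algorithm of [7]. We use their entailment procedure as a subroutine. In their earlier work on the weaker theory of orthocomplemented bisemilattices [8], they suggest that their method could be strengthened to other polynomial-time theories below Boolean algebra. We know of no earlier treatment of whether orthologic itself is maximal.

Polynomial-time entailment for lattices goes back to Skolem; see Cosmadakis [3] and Burris [2]. The known results for stronger theories are mostly negative. Hunt, Rosenkrantz and Bloniarz [13] prove coNP-hardness for nontrivial finite and distributive lattices, and Proposition 2.1 is in that tradition. A recent preprint of Higuchi [11] reports that the word problem for free orthomodular lattices is undecidable. Pavičić and Megill [16] study varieties of ortholattices defined by equations $t=1$, dual in form to ours. Their varieties are designed to simulate orthomodular and Boolean reasoning in full.

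Several of our tools have older sources. Solving word problems by embedding partial algebras is due to Evans [5], and Burris [2] relates it to polynomial time. Evaluating terms on the ideals of a partial lattice comes from Dean [4]. Bruns [1] describes free ortholattices by collapsing certain lattice terms to $0$ and $1$, and Theorems 4.3 and 6.1 can be read as showing that many more terms can be collapsed without disturbing the rest. The orthogonality relation on filters in Lemma 5.4 is Goldblatt's [6], and $L^\oplus$ is a horizontal sum.

Graphs of large chromatic number are an established tool for non-axiomatizability results, as in Hodkinson and Venema [12]. For the behaviour of word problems across varieties of other algebras, see the survey by Kharlampovich and Sapir [14].

## 9 Conclusions

Polynomial-time subtyping does not single out orthologic. It has infinitely many extensions by Boolean laws, each with polynomial-time entailment for constructors and ground assumptions, and each able to reuse orthologic normalization. Unless P = NP, no threshold of logical strength separates the tractable theories from the intractable ones, since the two kinds alternate along a single chain.

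We have not optimized the algorithms, and we do not claim that they are practical. Three questions remain open:

- Is some finitely based, nontrivial proper subvariety of ortholattices tractable?
- Is there a tractable nontrivial proper variety of lattices, where negation is unavailable?
- What is the complexity of entailment for $\bigcap_k\mathcal W_k$?

## References

[1] G. Bruns. Free ortholattices. *Canadian Journal of Mathematics* 28, 1976.

[2] S. Burris. Polynomial time uniform word problems. *Mathematical Logic Quarterly* 41, 1995.

[3] S. S. Cosmadakis. The word and generator problems for lattices. *Information and Computation* 77, 1988.

[4] R. A. Dean. Free lattices generated by partially ordered sets and preserving bounds. *Canadian Journal of Mathematics* 16, 1964.

[5] T. Evans. The word problem for abstract algebras. *Journal of the London Mathematical Society* 26, 1951.

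[6] R. Goldblatt. Semantic analysis of orthologic. *Journal of Philosophical Logic* 3, 1974.

[7] S. Guilloud, M. Bucev, D. Milovančević and V. Kunčak. Formula normalizations in verification. *CAV*, 2023.

[8] S. Guilloud and V. Kunčak. Equivalence checking for orthocomplemented bisemilattices in log-linear time. *TACAS*, 2022. arXiv:2110.03315.

[9] S. Guilloud and V. Kunčak. Orthologic with axioms. *Proceedings of the ACM on Programming Languages* 8 (POPL), 2024.

[10] S. Guilloud and V. Kunčak. Orthologic type systems. arXiv preprint, July 2025.

[11] J. R. Higuchi. The free word problem for orthomodular lattices is undecidable. arXiv:2612.25060, 2026.

[12] I. Hodkinson and Y. Venema. Canonical varieties with no canonical axiomatisation. *Transactions of the American Mathematical Society* 357, 2005.

[13] H. B. Hunt III, D. J. Rosenkrantz and P. A. Bloniarz. On the computational complexity of algebra on lattices. *SIAM Journal on Computing* 16, 1987.

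[14] O. G. Kharlampovich and M. V. Sapir. Algorithmic problems in varieties. *International Journal of Algebra and Computation* 5, 1995.

[15] A. Krokhin, J. Opršal, M. Wrochna and S. Živný. Topology and adjunction in promise constraint satisfaction. *SIAM Journal on Computing* 52, 2023. arXiv:2003.11351.

[16] M. Pavičić and N. D. Megill. Is quantum logic a logic? arXiv:0812.2698, 2008.

[17] P. M. Whitman. Free lattices. *Annals of Mathematics* 42, 1941.
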